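# A Parallel Algorithm for Linear Inequalities with Two Variables per Inequality: Polynomial Work and Time Nearly the Square Root of the Input Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aspvall and Shiloach proved that a rational system of linear inequalities with at most two variables per inequality can be solved in time polynomial in the input size $|I|$. We show that polynomially many processors can solve it, exactly and deterministically, in parallel time $\tilde O(\sqrt{|I|})$. If there are $n$ variables and every number in the input has at most $L$ bits, the time is also $\tilde O(\sqrt{nL})$. Here $\tilde O$ hides powers of $\log|I|$. To our knowledge the best previous bound with polynomially many processors was $\tilde O(n)$, due to Cohen and Megiddo. For numbers of polylogarithmic length our bound is $\tilde O(\sqrt n)$. The improvement concerns parallel time only, and it depends on the lengths of the numbers.

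**Keywords:** linear inequalities, parallel algorithm, loop residue, shortest paths, parametric search.

## 1 INTRODUCTION

This paper shows that systems with two variables per inequality can be solved with polynomial work in far fewer consecutive steps than was known. The first section of this chapter states the result and compares it with earlier work. The second describes the method, and the third fixes the model of computation.

### 1.1 Two Variables per Inequality

An instance $I$ of the problem LI(2) is a system $S$ of $m$ inequalities

$$ax+by\le c \tag{1}$$

in $n$ variables, with rational $a,b,c$. We must supply a feasible vector or report that $S$ is unsatisfiable. Building on Shostak's analysis of loops [S], Aspvall and Shiloach [AS, Theorems 6 and 7] solved LI(2) with $O(mn^2|I|)$ arithmetic operations and in polynomial time on a Turing machine.

The sequential bound has been improved several times. Megiddo [M1] gave a strongly polynomial algorithm, and Hochbaum and Naor [HN] reached $O(mn^2\log m)$ operations. With randomization, Cohen and Megiddo [CM] obtained $\tilde O(mn+n^3)$ and Karczmarz [K] obtained $\tilde O(mn+n^{3/2}m^{3/4})$. Optimization over such systems is also strongly polynomial [DKNOV].

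There are two main parallel results. Lueker, Megiddo and Ramachandran [LMR] solve LI(2) in polylogarithmic time, but with $mn^{O(\log n)}$ processors. Cohen and Megiddo [CM] use polynomially many processors and $\tilde O(n)$ time. We know of no better time bound with polynomially many processors, even when all numbers have $O(\log n)$ bits. The usual analysis of interior point methods does not give one, since it charges for each bit of accuracy and an exact answer can require order $n$ bits.

We strengthen the polynomial time theorem of [AS] as follows (Theorem 3). Write the system with integer coefficients, and let $L$ and $L'$ be the least positive integers such that $|a|,|b|\le 2^L$ and $|c|\le 2^{L'}$ throughout. Then $|I|^{O(1)}$ processors solve it deterministically in time

$$\tilde O\Big(\min\big\{\sqrt{|I|},\ \ \sqrt{nL}+L',\ \ n\big\}\Big). \tag{2}$$

Nothing is assumed about the graph of the system or about its conditioning. The bound beats that of [CM] by a power of $n$ whenever $L,L'\le n^{1-\delta}$ for a fixed $\delta>0$ and $m$ is polynomial in $n$. On the other hand, we use many more processors than [CM], and we do not improve the sequential bounds.

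### 1.2 Outline of the Method

An inequality $ay-bx\le c$ with $a,b>0$ turns an upper bound $t$ on $x$ into the upper bound $(bt+c)/a$ on $y$. The basic operation of [AS] pushes a guessed bound along all paths of the graph of the system and keeps the best result at each vertex. It takes $n$ consecutive stages. Ordinary path doubling does not shorten it, because the best path between two vertices depends on the value that enters the path.

We unroll the graph into an acyclic network with $\Lambda$ levels, in which an edge spans about as many levels as its coefficients have bits. We cut the network into blocks of $q$ levels. A path inside a block is described by numbers of $O(q)$ bits. Hence an approximation of the entering value to $O(q)$ bits, which we call a *hint*, narrows the choice of the best path to two candidates. With hints everywhere, all blocks can be prepared simultaneously and then crossed exactly in $O(\Lambda/q)$ stages.

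The difficulty is to find the hints. A path multiplies errors by its *gain*, the product of the ratios $b/a$, and this may be exponential in $\Lambda$. We deal with it in three ways.

1. A node whose value is very large in magnitude needs no hint.
2. Among the other nodes of an optimal path, consider the one at which the accumulated gain is highest. A crude guess there, pushed *backwards*, gives good hints at all earlier nodes of much lower accumulated gain.
3. From the first node that is left over, the gain to every later node that needs a hint is at most $2^{O(q)}$. Such hints can be found by $O(q)$ ordinary shortest path computations.

The crude guesses do not depend on the value being pushed. Their effects can therefore be tabulated once, for ranges of levels that double in length. The total time is $\tilde O(q+\Lambda/q)$. This argument, given in Section 2.4, is the main new part of the paper.

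The other ingredients have precedents. The separation of short rationals is used in [AS]. Replacing short paths by single edges appears in [UY], and for LI(2) in [K]. Section 2.3 combines the rounding of gains [TW] with reweighting [J] and with the refinement of approximate distances to accurate ones [KS]. Chapter 3 reduces LI(2) to the pushing of values. It uses the loop test of [AS] and applies parametric search [M1, M2] to path doubling, in the spirit of [CM]. Chapter 4 contains the complexity analysis.

### 1.3 Representation and Model of Computation

Integers are written in binary, and every variable is assumed to occur in $S$. We multiply each inequality by its denominators, which increases its length by at most a constant factor. From now on all coefficients are integers.

We use a deterministic parallel random access machine with concurrent reads, exclusive writes and words of $O(\log|I|)$ bits. Thus arithmetic on long numbers is paid for in full. A *round* is a computation that takes time $(\log|I|)^{O(1)}$ on $|I|^{O(1)}$ processors. Each of the following takes one round on data of polynomial total length (see [KR]):

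- sums, products, comparisons and minima of integers;
- reachability in a directed graph;
- distances in a graph with nonnegative integer lengths, by repeated $(\min,+)$ squaring.

Polynomially many independent rounds can be executed as one. Rationals are kept as pairs of integers and are never reduced to lowest terms. We check in Section 4.2 that all numbers stay of polynomial length.

## 2 PUSHING A VALUE THROUGH A NETWORK

This chapter solves the acyclic problem on which the algorithm rests. The first section introduces networks. The second obtains exact values from hints, and the third computes hints along paths of limited gain. The last section removes the limit on the gain.

### 2.1 Networks and Their Paths

Let $q\le\Lambda$ be powers of two with $\Lambda=O(|I|)$. A *network* $N$ is a directed multigraph of polynomial size. Each node $v$ has a level $\ell(v)\in\{0,\dots,\Lambda-1\}$, and each arc leads to a strictly higher level. An arc $e$ is labelled by a triple $\langle a,b,c\rangle$ of integers of $O(|I|)$ bits, with $a,b\ge1$. We put

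$$f_e(t)=\frac{bt+c}{a},\qquad \gamma_e=\frac ba .$$

Composing these functions along a path $P$ gives a function $f_P$, whose slope $\gamma_P$ is the *gain* of $P$. The function is represented by the *residue* $\langle a_P,b_P,c_P\rangle$, computed by the rule that $\langle a,b,c\rangle$ followed by $\langle a',b',c'\rangle$ gives

$$\langle aa',\ bb',\ b'c+ac'\rangle. \tag{3}$$

The empty path has residue $\langle1,1,0\rangle$. Our algorithms store a path by storing its residue.

A *segment of order $j$* consists of the nodes with $i2^j\le\ell(v)<(i+1)2^j$, for some integer $i$. A path between two nodes of a segment stays inside it. The segments with $q$ levels are called *blocks*. We require the following of every network.

> **(B)** If an arc from $u$ to $v$ lies inside a block, its label satisfies $a,b\le2^{\ell(v)-\ell(u)}$ and $|c|\le2^q$.

If $v$ is reachable from $u$, let $g_{uv}(t)$ be the minimum of $f_P(t)$ over the paths $P$ from $u$ to $v$. Pairs for which there is no path are omitted from all formulas. A path that attains the minimum is *optimal at $t$*. The function $g_{uv}$ is an increasing bijection of the real line, and

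$$g_{uv}^{-1}(t)=\max_P f_P^{-1}(t). \tag{4}$$

Reverse all arcs, reverse the order of the levels, and replace each label $\langle a,b,c\rangle$ by $\langle b,a,c\rangle$. The result $\hat N$ is a network with the same segments. Its arcs carry the functions $-f_e^{-1}(-t)$, so by (4)

$$\hat g_{vu}(t)=-g_{uv}^{-1}(-t). \tag{5}$$

Inverses can therefore be computed by pushing values through $\hat N$.

**Lemma 1.** *Let $P$ be a path from $s$ that is optimal at $t$, and put $x_u=g_{su}(t)$. If $u$ precedes or equals $u'$ on $P$, then the part of $P$ from $u$ to $u'$ is optimal at $x_u$ and maps $x_u$ to $x_{u'}$.*

*Proof.* All arc functions are strictly increasing, so improving any part of $P$ would improve $P$. Apply this first to the initial parts of $P$ and then to the part from $u$ to $u'$. □

### 2.2 From Hints to Exact Values

Throughout the paper let

$$Z=2^{4q+2}.$$

**Lemma 2.** *Consider the paths from $u$ to $v$, where $u$ and $v$ lie in the same block.*

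(a) *A path optimal at $Z$ is optimal at every $t\ge Z$. A path optimal at $-Z$ is optimal at every $t\le-Z$.*

(b) *Let $|t-h|\le1/Z$, and let $Q^-$ and $Q^+$ be optimal at $h-1/Z$ and $h+1/Z$ respectively. Then one of them is optimal at $t$.*

*Proof.* By (B) and (3), a path inside a block has $a_P,b_P\le2^q$ and $|c_P|\le q2^{2q}\le2^{3q}$. The functions of two paths $P,Q$ with different gains agree only at their *crossing*

$$\theta=\frac{a_Pc_Q-a_Qc_P}{a_Qb_P-a_Pb_Q}. \tag{6}$$

The numerator has magnitude at most $2^{4q+1}$. The denominator is a nonzero integer of magnitude at most $2^{2q}$. Thus every crossing has $|\theta|<Z$, and distinct crossings differ by at least $2^{-4q}=4/Z$.

Suppose $Q$ is optimal at $z$ but some $P$ is strictly better at $t$. Then $f_P-f_Q$ is nonnegative at $z$ and negative at $t$. Hence there is a crossing between $z$ and $t$, with $z$ included and $t$ excluded. This proves (a). For (b), the intervals $[h-1/Z,t)$ and $(t,h+1/Z]$ are disjoint and lie in an interval of length $2/Z$, so one of them contains no crossing. □

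**Algorithm 1** (*The Sweep*). The input is a segment with at least $q$ levels, a node $s$ in it, a value $t$, and a polynomially long list of hints at each node. The algorithm returns a path from $s$ to every node of the segment that is reachable from $s$.

*Step 1.* [Prepare shortcuts.] The *probes* of a node $u$ are $\pm Z$ and the numbers $h\pm1/Z$, where $h$ is a hint at $u$. For all $u$ and all probes $z$ of $u$ in parallel, push $z$ from $u$ through its block, one level at a time. This gives a path optimal at $z$ from $u$ to each reachable node of the block. Call these paths, including the empty ones, *shortcuts*.

*Step 2.* [Cross the blocks.] Treat the blocks in increasing order, comparing paths from $s$ by their values at $t$.

- The *entry path* of $s$ is empty. The entry path of any other node $u$ is the best path, if there is one, that consists of the exit path of a node in an earlier block and an arc to $u$.
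- The *exit path* of $v$ is the best path that consists of the entry path of a node in the block of $v$ and a shortcut to $v$.

Return the exit paths. □

Step 1 takes $O(q)$ rounds and Step 2 takes $O(\Lambda/q)$ rounds. Wrong hints do no harm, since everything the algorithm constructs is an actual path.

**Lemma 3.** *Let $P$ be a path from $s$ to $v$ that is optimal at $t$, and put $x_u=g_{su}(t)$. Suppose every node $u\ne v$ of $P$ with $|x_u|\le Z$ has a hint within $1/Z$ of $x_u$. Then the path that Algorithm 1 returns for $v$ is optimal at $t$.*

*Proof.* Cut $P$ into its maximal parts inside blocks. We show by induction that, for a part from $u$ to $u'$, the entry path of $u$ has value $x_u$ and the exit path of $u'$ has value $x_{u'}$. Neither value can be smaller.

The claim for $u$ is clear if $u=s$. Otherwise it follows from the claim for the preceding part, using the arc of $P$ that enters $u$. If $u'=u$, the empty shortcut gives the claim for $u'$. If not, then $u\ne v$, and by Lemma 2 some shortcut from $u$ to $u'$ is optimal at $x_u$. By Lemma 1 it maps $x_u$ to $x_{u'}$. □

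### 2.3 Computing Hints by Shortest Paths

The *table* of a segment consists of the numbers

$$g_{uv}(Z)\quad\text{and}\quad g_{uv}^{-1}(-Z)$$

for all pairs $u,v$ in the segment. By (5), the table of the same segment in $\hat N$ consists of the negatives of these numbers. For the moment we assume that the table is known.

Let $\rho=1+1/(2\Lambda)$, so that $\rho^\Lambda<2$. For each arc $e$ let $k_e$ be the integer with

$$\rho^{k_e}\le\gamma_e<\rho^{k_e+1}. \tag{7}$$

Since $|k_e|=O(\Lambda|I|)$, all possibilities can be tried in one round. The *class* of a path is the sum of the $k_e$ over its arcs. There are only $O(\Lambda^2|I|)$ possible classes.

**Algorithm 2** (*The Refiner*). The input is a segment with its table, a node $u$ in it, and a value $t$ with $|t|\le Z$. The output is a list of hints at each node reachable from $u$.

*Step 1.* [Separate the classes.] A *state* is a pair $(v,k)$ such that $v$ lies in the segment and some path from $u$ to $v$ has class $k$. For each arc $e$ of the segment from $v$ to $v'$, join every state $(v,k)$ to $(v',k+k_e)$ by a copy of $e$.

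*Step 2.* [Initialize.] Set $z(v,k)\leftarrow g_{uv}(Z)-(Z-t)\rho^{\,k+\ell(v)-\ell(u)}$.

*Step 3.* [Halve the error.] Do the following $16q+11$ times. Give the copy of $e$ from $(v,k)$ to $(v',k')$ the length

$$\rho^{-k'}\big(f_e(z(v,k))-z(v',k')\big).$$

Compute the distance $d(v,k)$ from $(u,0)$ to every state, and set $z(v,k)\leftarrow z(v,k)+\rho^kd(v,k)$.

*Step 4.* [Output.] Return all the numbers $z(v,k)$ as hints at $v$. □

**Lemma 4.** *Algorithm 2 takes $O(q)$ rounds. If some path from $u$ to $v$ is optimal at $t$ and has gain at most $2Z^2$, then one of the hints returned at $v$ is within $1/Z$ of $g_{uv}(t)$.*

*Proof.* We first show that the algorithm maintains

$$z(u,0)=t,\qquad z(v',k')\le f_e(z(v,k))\quad\text{for every arc between states}. \tag{8}$$

The first condition holds initially and is preserved because $d(u,0)=0$. After Step 2, using $t\le Z$, (7) and $\ell(v')\ge\ell(v)+1$, we have

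$$
\begin{aligned}
f_e(z(v,k))&=f_e(g_{uv}(Z))-(Z-t)\gamma_e\rho^{\,k+\ell(v)-\ell(u)}\\
&\ge g_{uv'}(Z)-(Z-t)\rho^{\,k'+\ell(v')-\ell(u)}=z(v',k').
\end{aligned}
$$

If (8) holds before an iteration, all lengths and distances are nonnegative. For an arc of length $\lambda$ we have $d(v',k')\le d(v,k)+\lambda$, and so

$$z(v',k')+\rho^{k'}d(v',k')\le f_e(z(v,k))+\rho^{k_e}\rho^kd(v,k)\le f_e\big(z(v,k)+\rho^kd(v,k)\big).$$

Thus (8) holds after the iteration. Each iteration is a shortest path computation with nonnegative lengths on polynomially many states, which gives the bound on the rounds.

Let $y(v,k)$ be the minimum of $f_Q(t)$ over the paths $Q$ of class $k$ from $u$ to $v$. By (8), $z\le y$ at all times. In a given iteration, take a shortest path $Q$ from $(u,0)$ to $(v,k)$. Let its arcs be $e_1,\dots,e_l$, where $e_i$ has length $\lambda_i$ and enters a state of class $k_i$. Telescoping and (7) give

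$$f_Q(t)-z(v,k)=\sum_{i=1}^l\rho^{k_i}\lambda_i\,\gamma_{e_{i+1}}\cdots\gamma_{e_l}\le\rho^{k+\Lambda}\sum_{i=1}^l\lambda_i\le2\rho^kd(v,k).$$

Since $y(v,k)\le f_Q(t)$, the iteration removes at least half of the error $y(v,k)-z(v,k)$.

Finally let $P$ be the path in the statement and let $k$ be its class. Then $y(v,k)=g_{uv}(t)\le g_{uv}(Z)$ and $\rho^k\le\gamma_P\le2Z^2$. The initial error at $(v,k)$ is therefore at most $2Z\cdot2Z^2\cdot2=8Z^3$. As $2^{16q+11}=8Z^4$, the final error is at most $1/Z$. □

### 2.4 Paths of Arbitrary Gain

We now show that two sweeps, with one application of the Refiner between them, suffice for every path.

**Algorithm 3** (*The Push*). The input is a segment with at least $q$ levels, its table, a node $s$ in it, and an arbitrary value $t$.

*Step 1.* [Hints from the table.] At each node $u$ take the hints $g_{uv}^{-1}(-Z)$, for all $v$ in the segment. Run Algorithm 1 from $s$ with value $t$. Let $Y(u)$ be the value at $t$ of the path returned for $u$.

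*Step 2.* [Refine.] In parallel for all $u$ with $|Y(u)|\le Z$, run Algorithm 2 from $u$ with value $Y(u)$. Add all the resulting hints to the lists.

*Step 3.* [Sweep again.] Run Algorithm 1 from $s$ with value $t$ and the enlarged lists. Return its paths. □

**Lemma 5.** *Algorithm 3 takes $O(q+\Lambda/q)$ rounds, and every path it returns is optimal at $t$.*

*Proof.* The bound on the rounds follows from those for Algorithms 1 and 2. Fix a node $v$ and a path $P$ from $s$ to $v$ that is optimal at $t$. For $u$ on $P$, let $x_u=g_{su}(t)$ and let $\Gamma_u$ be the gain of $P$ from $s$ to $u$. Call $u$ *moderate* if $|x_u|\le Z$. By Lemma 3 it is enough to show that in Step 3 every moderate node $u$ has a hint within $1/Z$ of $x_u$. We may assume that a moderate node exists.

Let $p$ be a moderate node with $\Gamma_p$ as large as possible. Let $u_0$ be the first moderate node on $P$ with

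$$\Gamma_{u_0}\ge\frac{\Gamma_p}{2Z^2}.$$

Then $u_0$ precedes or equals $p$.

Consider a moderate node $u$ before $u_0$. The part $Q$ of $P$ from $u$ to $p$ has gain $\gamma_Q=\Gamma_p/\Gamma_u>2Z^2$. Step 1 gives $u$ the hint $h=g_{up}^{-1}(-Z)$. By Lemma 1, $g_{up}(x_u)=f_Q(x_u)=x_p\ge-Z$, so $h\le x_u$. By (4) and $x_p\le Z$,

$$h\ge f_Q^{-1}(-Z)=x_u-\frac{x_p+Z}{\gamma_Q}\ge x_u-\frac1Z .$$

Thus every moderate node before $u_0$ has a good hint already in Step 1. Lemma 3, applied to the part of $P$ that ends at $u_0$, shows that $Y(u_0)=x_{u_0}$.

Consequently Step 2 runs Algorithm 2 from $u_0$ with the exact value $x_{u_0}$. Let $u$ be a moderate node at or after $u_0$. The part of $P$ from $u_0$ to $u$ is optimal at $x_{u_0}$, and its gain is

$$\Gamma_u/\Gamma_{u_0}\le\Gamma_p/\Gamma_{u_0}\le2Z^2.$$

By Lemma 4, $u$ receives a hint within $1/Z$ of $g_{u_0u}(x_{u_0})=x_u$. □

It remains to build the tables. Let $u$ lie in the lower half of a segment and $v$ in the upper half. A path from $u$ to $v$ uses exactly one arc $e=(u',v')$ from the lower half to the upper half, so

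$$g_{uv}=\min_{e=(u',v')}\ g_{v'v}\circ f_e\circ g_{uu'}. \tag{9}$$

**Algorithm 4** (*Build the Tables*). The input is $N$. The output is the table of the whole network.

*Step 1.* [Blocks.] From every node, push $Z$ through its block one level at a time, both in $N$ and in $\hat N$. By (5) this gives the tables of the blocks. Set $j\leftarrow\log_2q$.

*Step 2.* [Finished?] If $2^j=\Lambda$, stop.

*Step 3.* [Join halves.] Treat all segments of order $j+1$ in parallel. For every $u$ and $e=(u',v')$ as in (9), look up $g_{uu'}(Z)$. Run Algorithm 3 in the upper half from $v'$ with value $f_e(g_{uu'}(Z))$, and obtain the numbers $g_{uv}(Z)$ from (9). Do the same in $\hat N$ to obtain the numbers $g_{uv}^{-1}(-Z)$. Set $j\leftarrow j+1$ and go to Step 2. □

Step 3 uses only tables of order $j$, and it makes polynomially many independent calls of Algorithm 3. Lemma 5 and (5) therefore give the following theorem.

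**Theorem 1.** *A network can be preprocessed in $O((q+\Lambda/q)\log2\Lambda)$ rounds. After that, given nodes $u,v$ and a rational $t$ of polynomial length, $O(q+\Lambda/q)$ rounds suffice to compute $g_{uv}(t)$, a path from $u$ to $v$ optimal at $t$, and $g_{uv}^{-1}(t)$.*

## 3 THE PARALLEL LI(2)-ALGORITHM

In this chapter LI(2) is reduced to logarithmically many batches of pushes. We first pass to a monotone system and unroll its graph into a network. We then compute the best bound that loops impose on each variable, and finally assemble a feasible vector. Lemmas 6, 7 and 8 are known in substance; we prove them in the form we need.

### 3.1 Monotone Systems and Their Networks

A *monotone system* $T$ has a set $V$ of variables, a rational upper bound $X_v\le U_v$ for each $v\in V$, and inequalities $aX_v-bX_u\le c$ with integers $a,b\ge1$ and $c$. We regard such an inequality as an edge $e$ from $u$ to $v$ with label $\langle a,b,c\rangle$. It says that $X_v\le f_e(X_u)$.

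The solutions of $T$ form a polyhedron that is bounded above and closed under coordinatewise maximum. If $T$ is satisfiable, it therefore has a greatest solution $X^*$.

We obtain a monotone system $T(S)$ by the doubling of variables used in [ERW, HMNT]. Replace each variable $x$ by two variables $x^+$ and $x^-$. Write $x[a]$ for $x^+$ if $a>0$ and for $x^-$ if $a<0$. An inequality (1) with two distinct variables and $a,b\ne0$ is replaced by

$$|a|\,x[a]-|b|\,y[-b]\le c,\qquad |b|\,y[b]-|a|\,x[-a]\le c. \tag{10}$$

An inequality $ax\le c$ with $a\ne0$ gives the upper bound $x[a]\le c/|a|$. Inequalities without variables are ignored. Every new variable also gets the upper bound

$$M=\prod(1+|a|+|b|+|c|),$$

where the product is over all inequalities of $S$. For each variable we keep the smallest of its upper bounds.

**Lemma 6.** *If $S$ is satisfiable, so is $T(S)$. In that case the greatest solution of $T(S)$ gives a feasible vector for $S$ by $x=(x^+-x^-)/2$.*

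*Proof.* By Cramer's rule, a minimal face of the solution polyhedron of $S$ contains a point whose nonzero coordinates are, up to sign, quotients of subdeterminants of the augmented integer matrix. Each coordinate $\bar x$ of this point has $|\bar x|\le M$. Setting $x^\pm=\pm\bar x$ solves $T(S)$.

Now take the greatest solution. Adding the two inequalities (10) and dividing by two gives (1). For an inequality $ax\le c$ we have $|a|\,x[a]\le c$. We also have $-|a|\,x[-a]\le a\bar x\le c$, since the greatest solution dominates the one just constructed. Averaging these gives $ax\le c$. Inequalities without variables hold because $S$ is satisfiable. □

**Lemma 7** (after [S]). *Let $T$ be satisfiable. Call an edge $e$ from $u$ to $v$ binding if $X_v^*=f_e(X_u^*)$. Call $w$ a root if $X_w^*=U_w$, or if $w$ lies on a simple cycle of binding edges with gain less than $1$. Then every vertex can be reached from a root along binding edges.*

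*Proof.* Let $R$ be the set of vertices that cannot be so reached. A binding edge that ends in $R$ also starts in $R$, and every cycle of binding edges in $R$ has gain at least $1$. For $v\in R$, let $d_v$ be the least gain of a possibly empty walk of binding edges ending at $v$. This minimum is attained by a simple path, so $d_v>0$. Put $d_v=0$ outside $R$.

Every binding edge $e$ from $u$ to $v$ satisfies $d_v\le\gamma_ed_u$, and no upper bound is attained in $R$. Hence $X^*+\varepsilon d$ solves $T$ for small $\varepsilon>0$. Since $X^*$ is the greatest solution, $R$ is empty. □

We now unroll $T$, for a given power of two $q$. The *span* $\omega_e$ of an edge with label $\langle a,b,c\rangle$ is $q$ if $|c|>2^q$. Otherwise it is

$$\omega_e=\min\big\{q,\ \lceil\log_2\max\{2,a,b\}\rceil\big\}.$$

The total span of a simple path or simple cycle is at most

$$W=\min\Big\{|V|\max_e\omega_e,\ \sum_e\omega_e\Big\}, \tag{11}$$

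where $W=0$ if there are no edges. Let $\Lambda$ be the least power of two with $\Lambda\ge q$ and $\Lambda>W$.

The network $N(T)$ has a node $(v,i)$ of level $i$ for every $v\in V$ and $0\le i<\Lambda$. An edge $e$ from $u$ to $v$ gives arcs from $(u,i)$ to $(v,i+\omega_e)$ with the label of $e$, whenever both nodes exist. There are also arcs from $(v,i)$ to $(v,i+1)$ with label $\langle1,1,0\rangle$. An arc of span $q$ cannot lie inside a block, so (B) holds.

Write $v_{\rm in}=(v,0)$ and $v_{\rm out}=(v,\Lambda-1)$. The paths from $u_{\rm in}$ to $v_{\rm out}$ have the same residues as the walks from $u$ to $v$ of total span less than $\Lambda$. These walks include all simple paths and simple cycles.

### 3.2 Finding the Loop Bounds

A path $P$ from $w_{\rm in}$ to $w_{\rm out}$ is a *loop* at $w$. It implies $X_w\le f_P(X_w)$. If $\gamma_P<1$, this bounds $X_w$ above by the fixed point of $f_P$. Define

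$$\varphi_w=\min\Big\{\frac{c_P}{a_P-b_P}\ \Big|\ P\text{ is a loop at }w\text{ with }\gamma_P<1\Big\},$$

with $\min\emptyset=\infty$. If $T$ is satisfiable then $X_w^*\le\varphi_w$. One push compares a guess with $\varphi_w$, as the next lemma shows.

**Lemma 8** (after [AS]). *Let $T$ be satisfiable, and let $P$ be a loop at $w$ that is optimal at $t$. Then $t>\varphi_w$ if and only if $f_P(t)<t$ and $\gamma_P<1$.*

*Proof.* If $f_P(t)<t$ and $\gamma_P<1$, the fixed point of $f_P$ is less than $t$, so $\varphi_w<t$. Conversely, let $t>\varphi_w$. A loop attaining $\varphi_w$ maps $t$ to a smaller number, hence so does $P$. The affine function $f_P(z)-z$ is then negative at $t$ and nonnegative at $X_w^*<t$. Its slope $\gamma_P-1$ is therefore negative. □

A binary search for $\varphi_w$ would use too many consecutive guesses. We instead perform path doubling at the unknown value $\varphi_w$, and test all the guesses of one stage together.

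**Algorithm 5** (*The Loop Search*). The input is the preprocessed network $N(T)$ and a vertex $w$. Only nodes reachable from $w_{\rm in}$ are considered. For such a node $u$, write $y_u(t)=g_{w_{\rm in}u}(t)$.

*Step 1.* [Initialize.] Set $\alpha\leftarrow-\infty$, $\beta\leftarrow\infty$ and $j\leftarrow0$. For each $u$ let $Q_{uu}$ be the empty path.

*Step 2.* [Finished?] If $2^j=\Lambda$, let $Q=Q_{w_{\rm in}w_{\rm out}}$ and stop. Return the fixed point of $f_Q$ if $\gamma_Q<1$, and $\infty$ otherwise.

*Step 3.* [Form candidates.] In each segment of order $j+1$, consider all $u$ in the lower half and $v$ in the upper half with $v$ reachable from $u$. The *candidates* for this pair are the paths $Q_{uu'}\,e\,Q_{v'v}$, with $e=(u',v')$ as in (9). For every two candidates with different gains, compute their crossing $\theta$ by (6) and the guess $\tau=y_u^{-1}(\theta)$.

*Step 4.* [Test the guesses.] Apply the test of Lemma 8 to all guesses in parallel. Replace $\beta$ by the minimum of $\beta$ and the guesses reported to exceed $\varphi_w$. Replace $\alpha$ by the maximum of $\alpha$ and the other guesses. If $\alpha\ge\beta$, stop and report failure.

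*Step 5.* [Select.] Let $t_0$ be $(\alpha+\beta)/2$, $\alpha+1$, $\beta-1$ or $0$, according as both endpoints, only $\alpha$, only $\beta$, or neither is finite. For each pair of Step 3, let $Q_{uv}$ be a candidate with least value at $y_u(t_0)$. Set $j\leftarrow j+1$ and go to Step 2. □

**Lemma 9.** *If $T$ is satisfiable, Algorithm 5 returns $\varphi_w$.*

*Proof.* By Lemma 8 we always have $\alpha\le\varphi_w<\beta$ if $\varphi_w$ is finite, and $\alpha<\beta=\infty$ otherwise. Thus the algorithm does not fail.

Every path $P$ from $u$ to $v$ has $f_P(y_u(t))\ge y_v(t)$. Call $P$ *tight at $t$* if equality holds. By strict monotonicity, a concatenation is tight if and only if all its parts are tight. We claim that the following holds whenever Step 2 is reached.

> Let $u,v$ lie in one segment of order $j$, and let $t\in(\alpha,\beta)$. If some path from $u$ to $v$ is tight at $t$, then $Q_{uv}$ is tight at $t$.

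This is trivial for $j=0$. The interval only shrinks, so in the inductive step we need consider only the pairs of Step 3. Write a tight path as $P_1eP_2$, where $e=(u',v')$ joins the two halves. All three parts are tight. By induction $Q_{uu'}$ and $Q_{v'v}$ are tight, so one of the candidates is tight at $t$.

After Step 4 no guess lies in $(\alpha,\beta)$. Hence no two candidates cross in the image of this interval under $y_u$. The candidate selected at $y_u(t_0)$ is therefore also least at $y_u(t)$, and so it is tight at $t$. This proves the claim.

A path from $w_{\rm in}$ is tight at $t$ exactly when it is optimal at $t$. Thus the final path $Q$ is optimal throughout $(\alpha,\beta)$. If $\varphi_w=\infty$, then $\gamma_Q\ge1$ and the answer is correct. Otherwise apply Lemma 8 to every $t\in(\varphi_w,\beta)$. It shows that $\gamma_Q<1$ and that the fixed point of $f_Q$ is less than every such $t$. The fixed point is thus at most $\varphi_w$, and by the definition of $\varphi_w$ it cannot be smaller. □

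### 3.3 Assembling a Feasible Vector

**Algorithm 6** (*Parallel LI(2)-Algorithm*). The input is $S$ and a power of two $q=O(|I|)$.

*Step 1.* [Build the network.] Construct $T=T(S)$ and $N(T)$, and run Algorithm 4.

*Step 2.* [Loop bounds.] Run Algorithm 5 for all $w$ in parallel. If a run fails, report *unsatisfiable*. Otherwise let $t_w$ be the minimum of $U_w$ and the value returned for $w$.

*Step 3.* [Push the bounds.] For every $v$ compute $X_v=\min_w g_{w_{\rm in}v_{\rm out}}(t_w)$.

*Step 4.* [Verify.] From $X$ form the vector given by $x=(x^+-x^-)/2$. Return it if it satisfies $S$. Otherwise report *unsatisfiable*. □

**Theorem 2.** *For every satisfiable monotone system $T$, Steps 2 and 3 compute its greatest solution. Algorithm 6 returns a feasible vector if $S$ is satisfiable, and reports unsatisfiable otherwise.*

*Proof.* Let $T$ be satisfiable. By Lemma 9, $t_w=\min\{U_w,\varphi_w\}\ge X_w^*$. Every path $P$ from $w_{\rm in}$ to $v_{\rm out}$ has $X_v^*\le f_P(X_w^*)\le f_P(t_w)$, so $X_v^*\le X_v$.

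For the converse, Lemma 7 gives a root $w$ and a simple path of binding edges from $w$ to $v$. Either $X_w^*=U_w$, or $X_w^*$ is the fixed point of a simple cycle with gain less than $1$. Such a cycle is represented in $N(T)$, so in both cases $t_w\le X_w^*$. The simple path is represented as well, and it maps $X_w^*$ to $X_v^*$. Hence $X_v\le X_v^*$.

If $S$ is satisfiable, Lemma 6 now shows that Step 4 returns a feasible vector. If $S$ is unsatisfiable, no vector passes the check in Step 4. □

## 4 COMPLEXITY

We first count rounds and choose $q$. We then bound the lengths of the numbers, which completes the proof of the main theorem. The last section shows how additional processors reduce the time further.

### 4.1 Number of Rounds

Algorithm 5 has at most $\log_2\Lambda$ iterations. In each of them, Steps 3, 4 and 5 make one batch apiece of polynomially many independent uses of Theorem 1. Step 3 of Algorithm 6 is one more batch. Whether or not $S$ is satisfiable, Algorithm 6 therefore takes

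$$O\big((q+\Lambda/q)\log2\Lambda\big)=\tilde O(q+W/q)$$

rounds, since $\Lambda\le\max\{q,2W\}$.

The span of an edge is at most a constant times the length of its inequality in the input. This includes the case $|c|>2^q$, where $c$ alone has more than $q$ bits. Hence $W=O(|I|)$ for every $q$, and $\Lambda=O(|I|)$ as Chapter 2 requires. Three choices of $q$ give the three terms of (2).

(a) Let $q$ be the least power of two that is at least $\sqrt{|I|}$. Then $q+W/q=O(\sqrt{|I|})$.

(b) Let $q$ be the least power of two that is at least $\sqrt{nL}+L'$. Every span is then at most $L$, so $W\le2nL$ by (11). Thus $q+W/q=O(\sqrt{nL}+L')$.

(c) Let $q=1$. Every span is $1$, so $q+W/q=O(n)$.

The algorithm uses the choice for which $q+W/q$ is smallest.

### 4.2 Length of the Numbers

A path has fewer than $\Lambda$ arcs, so by (3) its residue has $O(\Lambda|I|)$ bits. We always compute $f_P(t)$ and $f_P^{-1}(t)$ directly from the residue and $t$. Their length exceeds that of $t$ by $O(\Lambda|I|)$.

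This bounds the table entries and the starting values in Algorithm 4, all of which come from a residue and $\pm Z$. In Algorithm 5 a crossing is determined by two residues, a guess by three, and $t_0$ by at most two guesses. The number $M$ has $O(|I|)$ bits. Thus all starting values of Algorithm 3 obey one polynomial bound, which does not grow from stage to stage.

It remains to consider Algorithm 2. Let $D$ be the product of the denominators of the initial values $z(v,k)$, of all arc functions, and of all the powers $\rho^{\pm k}$ that occur. It is a product of polynomially many integers of polynomial length. If the values of $z$ have a common denominator $E$, then the arc lengths and distances have the common denominator $D^2E$, and the new values have $D^3E$. After $i$ iterations we can therefore use the denominator $D^{3i+1}$, and every shortest path computation is carried out on integers. Each $z(v,k)$ stays between its initial value and $y(v,k)$, so the numerators also have polynomial length.

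Hints serve only to select shortcuts. They are discarded when Algorithm 3 returns, so their lengths do not accumulate either. All our rounds are thus rounds in the sense of Section 1.3, and we have proved the main theorem.

**Theorem 3.** *There is a deterministic parallel algorithm that decides every rational instance of LI(2), and supplies an exact feasible vector if one exists, on $|I|^{O(1)}$ processors in time $\tilde O(\min\{\sqrt{|I|},n\})$. If the coefficients are integers with $|a|,|b|\le2^L$ and $|c|\le2^{L'}$, where $L,L'\ge1$, its time is also $\tilde O(\sqrt{nL}+L')$.*

Suppose all numerators and denominators in the input have at most $L$ bits. After clearing denominators, the time is $\tilde O(\min\{\sqrt{nL}+L,\ n\})$. This is $\tilde O(\sqrt{nL})$, by the first term when $L\le n$ and by the second when $L>n$.

Deterministic Markov decision processes with a common discount factor are in NC [PT]. Our algorithm gives a bound for discounts that vary with the action.

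**Corollary.** *Consider a deterministic Markov decision process with $n$ states. Suppose each action has its own rational cost and its own rational discount in $(0,1)$, each of at most $L$ bits. The exact optimal costs and an optimal policy can be found in time $\tilde O(\sqrt{nL})$ on polynomially many processors.*

*Proof.* For an action from $v$ to $u$ with cost $c$ and discount $\gamma$, write $X_v\le c+\gamma X_u$. The vector of optimal costs is the greatest solution of these inequalities, and any choice of one binding action per state is an optimal policy (see [K]). The upper bounds $U_v=\max|c|/(1-\max\gamma)$ do not exclude this vector. Clear denominators and apply Theorem 2 with the analysis above. □

### 4.3 Trading Processors for Time

The term $\Lambda/q$ arises only in Step 2 of Algorithm 1. We can reduce it by computing lower envelopes explicitly, with the counting argument of [G] and [LMR].

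**Theorem 4.** *For $1\le r\le|I|$, LI(2) can be solved deterministically on $|I|^{O(\log2r)}$ processors in time $\tilde O(\sqrt{|I|/r})$. For integer coefficients as in Theorem 3, the time is also $\tilde O(\sqrt{nL/r}+L')$.*

*Proof.* We may take $r$ to be a power of two. Step 2 of Algorithm 1 pushes a value through an auxiliary acyclic graph with two levels per block, one for entry paths and one for exit paths. Its arcs are the shortcuts and the arcs between blocks. Let $E=|I|^{O(1)}$ be their number.

For each pair of nodes in a segment of order $j$ of this graph, we list one path for each linear piece of the minimum function. Suppose the lists have at most $R$ members. In (9), each composition is concave and has at most $2R$ pieces, since all the functions are increasing and concave. A function for order $j+1$ is thus a minimum of at most $2RE$ lines, and has at most that many pieces. To find them, form the at most $R^2E$ concatenations, remove duplicate lines, and keep each line that is least on some open interval. This takes polylogarithmic time with a number of processors polynomial in $R$ and $|I|$.

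After $\log_22r$ doublings we have lists of size $|I|^{O(\log2r)}$ for groups of $r$ blocks, or for the whole segment if it has fewer blocks. Using the lists as shortcuts, Step 2 crosses one group at a time and obtains the same values as before. The total time becomes $\tilde O(q+W/(qr))$. Choose $q$ to be the least power of two that is at least $\sqrt{|I|/r}$, or at least $\sqrt{nL/r}+L'$, whichever gives the smaller bound. □

For $r=1$ this gives the square-root bounds of Theorem 3. For $r=|I|$ it gives polylogarithmic time on quasi-polynomially many processors, as in [LMR].

## 5 CONCLUSIONS

Polynomial work suffices to solve LI(2) in parallel time close to the square root of the input size, and close to $\sqrt n$ when the numbers have polylogarithmic length. An exact solution may need order $nL$ bits per variable, but about $\sqrt{nL}$ bits are enough to narrow down the choices inside each block. Those bits can be found even along paths that amplify errors exponentially.

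We have made no attempt to economize on processors, and their number is a polynomial of high degree. It would be useful to bring the work close to that of the sequential algorithms. When the coefficients have about $n$ bits each, our bound is no better than that of [CM]. We leave open whether polynomially many processors can achieve time $\tilde O(n^{1-\delta})$ for numbers of arbitrary length, and whether LI(2) is in NC.

## REFERENCES

[AS] Aspvall, B., and Y. Shiloach, "A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality," Report STAN-CS-79-703, Stanford University (1979); *SIAM J. Comput.* **9** (1980), 827–845. Theorem numbers refer to the report.

[CM] Cohen, E., and N. Megiddo, "Improved algorithms for linear inequalities with two variables per inequality," *SIAM J. Comput.* **23** (1994), 1313–1347.

[DKNOV] Dadush, D., Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column," *Proc. STOC* (2024). See also arXiv:2610.26073.

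[ERW] Edelsbrunner, H., G. Rote, and E. Welzl, "Testing the necklace condition for shortest tours and optimal factors in the plane," *Theoret. Comput. Sci.* **66** (1989), 157–180.

[G] Gusfield, D., *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley (1980).

[HMNT] Hochbaum, D. S., N. Megiddo, J. Naor, and A. Tamir, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality," *Math. Programming* **62** (1993), 69–83.

[HN] Hochbaum, D. S., and J. Naor, "Simple and fast algorithms for linear and integer programs with two variables per inequality," *SIAM J. Comput.* **23** (1994), 1179–1192.

[J] Johnson, D. B., "Efficient algorithms for shortest paths in sparse networks," *J. ACM* **24** (1977), 1–13.

[K] Karczmarz, A., "Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths," *Proc. SODA* (2022); arXiv:2110.15070.

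[KR] Karp, R. M., and V. Ramachandran, "Parallel algorithms for shared-memory machines," in *Handbook of Theoretical Computer Science*, Vol. A, Elsevier (1990).

[KS] Klein, P. N., and S. Subramanian, "A randomized parallel algorithm for single-source shortest paths," *J. Algorithms* **25** (1997), 205–220.

[LMR] Lueker, G. S., N. Megiddo, and V. Ramachandran, "Linear programming with two variables per inequality in poly-log time," *SIAM J. Comput.* **19** (1990), 1000–1010.

[M1] Megiddo, N., "Towards a genuinely polynomial algorithm for linear programming," *SIAM J. Comput.* **12** (1983), 347–353.

[M2] Megiddo, N., "Applying parallel computation algorithms in the design of serial algorithms," *J. ACM* **30** (1983), 852–865.

[PT] Papadimitriou, C. H., and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.* **12** (1987), 441–450.

[S] Shostak, R., "Deciding linear inequalities by computing loop residues," *J. ACM* **28** (1981), 769–779.

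[TW] Tardos, É., and K. D. Wayne, "Simple generalized maximum flow algorithms," *Proc. IPCO* (1998), 310–324.

[UY] Ullman, J. D., and M. Yannakakis, "High-probability parallel transitive-closure algorithms," *SIAM J. Comput.* **20** (1991), 100–125.
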